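# Optimal Instruments under Unknown Heteroscedasticity with More Instruments than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chen, Chernozhukov and Hansen (2012) proved that the instrumental variables (IV) estimator with a Lasso first stage is asymptotically normal when the number of instruments $p$ exceeds the sample size $n$, and efficient when the structural error is homoscedastic. We determine what can be attained without homoscedasticity. Under the hypotheses of their main theorem, a residual-weighted Lasso gives an asymptotically normal estimator whose variance is never larger than theirs and can be smaller by an arbitrary factor. It uses no model for the conditional variance. A version with a larger dictionary needs only $s\log(ep/s)=o(n)$ for the sparsity $s$, and no restricted eigenvalue condition.

We then derive the exact efficiency bound for Gaussian instruments of unknown identity that act through finitely many indices with arbitrary coefficients. In general it is not Chamberlain's bound. It is Chamberlain's bound computed from the subset $S$ of instruments that maximizes $n\,I((y,d);x_S)-|S|\log(p/n)$, where $I$ is mutual information. We prove the lower bound for all estimators, and we construct estimators that come arbitrarily close to it without knowing the indices or the error law.

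## 1. Introduction

The precision of an IV estimator depends on how the instruments are combined. Under a conditional moment restriction, the best combination is the first-stage regression function divided by the conditional variance of the structural error (Chamberlain, 1987). Belloni, Chen, Chernozhukov and Hansen (2012), henceforth BCCH, showed that the numerator can be estimated by Lasso even when $p\gg n$. Their main result, Theorem 3, gives asymptotic normality under an approximately sparse first stage and bounded heteroscedasticity. It gives efficiency only under homoscedasticity.

Later work based on cross-fitting reaches Chamberlain's bound whenever both numerator and denominator can be estimated consistently (Chen, Chen and Lewis, 2020). With $p\gg n$ this is a substantial extra assumption, and weights from a wrong variance model can make an estimator less precise. Two questions remain. Can the variance in the BCCH theorem be lowered without further assumptions? What is the smallest attainable variance when the optimal instrument cannot be estimated?

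We answer the first question by estimating the whole instrument in one step, with a group Lasso weighted by squared residuals. The resulting estimator is asymptotically at least as precise, in the matrix order, as the infeasible estimator based on any strong instrument generated by finitely many sparse indices. The first-stage regression function is one such instrument. The estimator need not be consistent for the optimal instrument, but it attains Chamberlain's bound whenever that instrument has this form.

We answer the second question for independent Gaussian instruments with $p/n\to\infty$. The outcome and the endogenous variables may depend on the instruments in an unknown way through finitely many indices, which may be sparse, dense, or in between. Locating one instrument costs $\log(p/n)$ units of information, and the efficiency bound uses exactly the set whose information exceeds its cost by the most. In an example satisfying the BCCH conditions, their variance is $25$, Chamberlain's bound is $3.24$, and the true bound is $9$. Our polynomial-time estimator attains $9$.

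The scope of the two answers differs. The improvement over BCCH holds for general designs and independent, non-identically distributed data. The exact bound is proved for Gaussian designs and does not cover $p\asymp n$. The estimator of Theorem 2 uses only convex programs of polynomial size, while the other versions search over subsets.

**Relationship to the literature.** Efficient estimation with low-dimensional instruments is classical; see Carroll (1982), Robinson (1987), Newey (1990), and Donald, Imbens and Newey (2003). Cragg (1983) obtained gains without a variance model. For cross-fitting see BCCH, Theorem 7, and Chernozhukov et al. (2018). The closest result to our Theorem 1 is that of Chen, Chen and Lewis (2020). They assume that the learned instrument converges, and for efficiency that its limit is optimal. Ma, Navjeevan and Salahub (2026) refine the BCCH estimator at second order under homoscedasticity.

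Our estimator combines known ideas. Minimizing an estimated variance appears in Rubin and van der Laan (2008) and Young and Shah (2024). Luo (2016) uses an $\ell_1$ penalty to estimate a sparse optimal combination of moments, and the criterion resembles the Riesz Lasso of Chernozhukov, Newey and Singh (2022). The group penalty is from Yuan and Lin (2006), and the half-space dictionary follows Barron (1993). What we add here is the matrix comparison, which requires no sparsity of the optimal instrument.

Robins and Ritov (1997) argued that semiparametric bounds can be unattainable in high dimensions, and Janková and van de Geer (2018) give bounds in sparse regimes where the classical formulas survive. Information thresholds for recovering a sparse index were found by Scarlett and Cevher (2017), Reeves, Xu and Zadik (2019), and Luneau, Barbier and Macris (2020). The last paper has a single-index counterpart of our selection criterion, and one step of our proof is a truncated second-moment argument in the spirit of Reeves, Xu and Zadik. Those results concern the high-dimensional vector itself. Failure to recover that vector does not immediately bound the variance of a root-$n$ estimator, which could pool weak evidence over many candidates. We close this gap with a ghost-sample inequality, related to the supersample device of Steinke and Zakynthinou (2020), and an explicit least favorable perturbation. To our knowledge the resulting bound is new.

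**Notation.** Data form a triangular array, independent across $i$. We write $\mathbb E_n$ for the sample average and $\bar{\mathrm E}=\mathrm E\,\mathbb E_n$. The norm $\|\cdot\|$ is the Euclidean or operator norm. For a matrix $\Pi$ with rows $\Pi_j'$, $\|\Pi\|_1=\sum_j\|\Pi_j\|$, and $\Pi_S$ keeps the rows in $S$ and sets the others to zero. The positive semidefinite order is $\preceq$. We write $a\lesssim b$ for $a=O(b)$ and $a\lesssim_P b$ for $a=O_P(b)$. Positive constants $c,C$ do not depend on $n$.

## 2. The Model and Methods for Optimal Instruments

### 2.1. The IV model and the problem

The model is
$$y_i=d_i'\alpha_0+\epsilon_i,\qquad \mathrm E[\epsilon_i\mid x_i]=0,$$
where $d_i\in\mathbb R^k$ and $k$ is fixed. Technical instruments $f_i=f(x_i)\in\mathbb R^p$ are available, and they include any exogenous components of $d_i$. Put
$$D_i=\mathrm E[d_i\mid x_i],\qquad v_i=d_i-D_i,\qquad \sigma_i^2=\mathrm E[\epsilon_i^2\mid x_i].$$

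An instrument is an array of $k$-vectors $B_i$, each a function of $x_i$. It is *strong* if $\bar{\mathrm E}\|B_i\|^2\lesssim1$ and the singular values of $\bar{\mathrm E}[B_id_i']$ are bounded away from zero. Its IV variance is
$$V(B)=\bar{\mathrm E}[B_id_i']^{-1}\,\bar{\mathrm E}[\epsilon_i^2B_iB_i']\,\bar{\mathrm E}[d_iB_i']^{-1}.$$
The BCCH estimator has variance $V(D)$. Chamberlain's bound is $\Lambda^*=V(A^*)$, where $A_i^*=D_i/\sigma_i^2$.

### 2.2. Indices and dictionaries

An *index* is an array $W_i$ of functions of $x_i$, of fixed dimension, with $\bar{\mathrm E}\|W_i\|\lesssim1$. It *generates* the instrument $B$ if for every $\eta>0$ there is a bounded continuous $h$ with
$$\limsup_n\bar{\mathrm E}\|B_i-h(W_i)\|^2\le\eta .$$

A *dictionary* is a finite collection of vectors $(g_{ij})_{i\le n}\in\{0,1\}^n$, and we write $g_i=(g_{ij})_j$. It *covers* $W$ if it contains all half-space indicators $(1\{b'\tilde W_i\le t\})_{i\le n}$ for some $\tilde W_i$ with $\mathbb E_n[\|\tilde W_i-W_i\|\wedge1]\to_P0$. An instrument is *available* if it is strong and is generated by a covered index.

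The leading example is the dictionary $\mathcal G_s$ of all indicators $1\{b'f_i\le t\}$ in which $b$ has at most $s$ nonzero entries. It covers every index that is consistently approximated by linear combinations of some $s$ technical instruments. By Sauer's lemma and a count of supports, its VC dimension is $O(s\log(ep/s))$.

### 2.3. The residual-weighted Lasso and the IV estimator

For every $a\in\mathbb R^k$,
$$\mathrm E[\epsilon_i^2\|a\|^2-2d_i'a\mid x_i]=\sigma_i^2\|a-A_i^*\|^2-\|D_i\|^2/\sigma_i^2 .$$
Thus $A^*$ can be targeted without inverting an estimated variance. Suppose the dictionary has VC dimension $O(\nu)$, and set
$$\rho=\sqrt{\nu/n},\qquad \lambda=1/\log(1/\rho).$$
Split the data at random into samples $a$ and $b$, and write $\mathbb E_a=(2/n)\sum_{i\in a}$. Given weights $\hat\omega_i$, solve
$$\min_{\|\Pi\|_1\le\lambda^{-2}}\ \mathbb E_a\big[\hat\omega_i\|\Pi'g_i\|^2-2d_i'\Pi'g_i\big]+2\lambda\|\Pi\|_1. \tag{2.1}$$

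Algorithm A.1 uses squared preliminary residuals as weights, and evaluates the fit from each sample on the other sample. Call the result $\hat A_i$. The estimator and its estimated variance are
$$\hat\alpha=\hat G^{-1}\mathbb E_n[\hat A_iy_i],\qquad \hat V=\hat G^{-1}\,\mathbb E_n[(y_i-d_i'\hat\alpha)^2\hat A_i\hat A_i']\,(\hat G')^{-1},\qquad \hat G=\mathbb E_n[\hat A_id_i']. \tag{2.2}$$

## 3. Main Results on IV Estimation

### 3.1. The IV estimator with a general dictionary

We use two conditions.

**Condition EM.** *For some $q>2$, $\bar{\mathrm E}[|\epsilon_i|^q+\|d_i\|^q]\lesssim1$, and $c\le\sigma_i^2\le C$ for all $i$.*

**Condition DC.** *The dictionary is a function of $x_1,\dots,x_n$ and has VC dimension $O(\nu)$, where $1\le\nu=o(n)$. At least one instrument is available.*

**Theorem 1 (Inference with the residual-weighted Lasso).** *Suppose Conditions EM and DC hold.*

1. *$\hat V^{-1/2}\sqrt n(\hat\alpha-\alpha_0)\to_d\mathcal N(0,\mathrm{Id})$.*
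2. *For every available instrument $B$, $\ \hat V\preceq V(B)+o_P(1)$.*
3. *If $A^*$ is available, then $\hat V-\Lambda^*\to_P0$ and $\sqrt n(\hat\alpha-\alpha_0)=\Lambda^*\sqrt n\,\mathbb E_n[A_i^*\epsilon_i]+o_P(1)$.*

**Comment 3.1.** Take $\mathcal G_s$ with $s\log(ep/s)=o(n)$. If $D$ is strong and some $s$ instruments approximate it with error $o_P(1)$, then $D$ is available and $\hat V\preceq V(D)+o_P(1)$. No restricted eigenvalues, moments of $f_i$, or bound $\log^3p=o(n)$ are needed. Part 3 applies if $D_i/\sigma_i^2$ is generated by finitely many sparse indices, whatever the link function.

### 3.2. A polynomial-time estimator under the BCCH conditions

The dictionary $\mathcal G_s$ is very large. Algorithm A.2 instead fits $D_i$ by a Lasso on a small pilot sample, and uses half-spaces in that $k$-dimensional fit. This dictionary has $O(n^{k+1})$ elements.

**Theorem 2 (Improvement under unchanged hypotheses).** *Suppose the hypotheses of Theorem 3 of BCCH hold. Then the conclusions of Theorem 1 hold for Algorithm A.2, and every strong instrument generated by $D$ is available. In particular,*
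$$\hat V\preceq V(D)+o_P(1).$$

**Comment 3.2.** Suppose the data are i.i.d. and the law of $(D_i,\sigma_i^2)$ does not depend on $n$. Then $D$ generates $D_i/\mathrm E[\epsilon_i^2\mid D_i]$, so
$$\hat V\preceq\Lambda^D+o_P(1),\qquad \Lambda^D=\Big(\mathrm E\Big[\frac{D_iD_i'}{\mathrm E[\epsilon_i^2\mid D_i]}\Big]\Big)^{-1}.$$
For $k=1$, Cauchy–Schwarz gives $\Lambda^D<V(D)$ unless $\mathrm E[\epsilon_i^2\mid D_i]$ is constant on $\{D_i\ne0\}$. Corollary 1 below shows that $\Lambda^D$ cannot be improved in general.

## 4. Results on the Efficiency Bound

### 4.1. Regularity conditions

Write $z=(y,d)$.

**Condition GI.**

*(i) The data are i.i.d., $f_i=x_i\sim\mathcal N(0,\mathrm{Id}_p)$, $p/n\to\infty$, and $\log p=o(n)$.*

*(ii) The law of $z$ given $x$ depends only on $X=\Gamma'x$, where $\Gamma=\Gamma_n$ is any $p\times r$ matrix with orthonormal columns. The law of $(z,X)$ does not depend on $n$. It has a strictly positive density $\kappa$ with respect to the product of its marginals, and $I_{\max}=\mathrm E\log\kappa<\infty$.*

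*(iii) For some $q>2$, $\mathrm E[\epsilon^2\mid X]\ge c$, $\mathrm E[|\epsilon|^q+\|v\|^q\mid X]\le C$, and $\mathrm E\|D\|^q<\infty$.*

No sparsity or smoothness is imposed. For $S\subseteq\{1,\dots,p\}$, let $I(S)$ be the mutual information between $z$ and $x_S$, and put
$$A_S=\frac{\mathrm E[d\mid x_S]}{\mathrm E[\epsilon^2\mid x_S]},\qquad J(S)=\mathrm E[A_Sd']=\mathrm E[\epsilon^2A_SA_S'].$$
So $J(S)^{-1}$ is Chamberlain's bound when only $x_S$ is observed. Define
$$\ell=\log(p/n),\qquad \tau=\ell/n,\qquad \Phi_n(u)=\max_S\{I(S)-u\tau|S|\}, \tag{4.1}$$
and let $S^*$ be a maximizer at $u=1$. A sequence of sets is a *near-maximizer at $u$* if it attains $\Phi_n(u)-o(1)$. There is *no tie at $u$* if the costs $\tau|S|$ of any two near-maximizers differ by $o(1)$.

**Condition NT.** *There is no tie at $u=1$, and $J(S^*)\to J_*$ with $J_*$ nonsingular.*

**Comment 4.1.** A tie occurs when the sample size sits exactly at a phase transition. Along any subsequence on which $\Phi_n$ converges, ties occur for at most countably many $u$; see Appendix E, Step 2.

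We treat the identities of the instruments as unknown. Let $P_\Theta$ be the law of $(z,x)$ with $\Theta$ in place of $\Gamma$. A *local sequence* is a sequence of laws $P_n$ such that:

- $x\sim\mathcal N(0,\mathrm{Id}_p)$;
- the IV model and Condition EM hold, with coefficient $\alpha_n=\alpha_0+O(n^{-1/2})$;
- $P_n^{\otimes n}$ is contiguous to $P_{R_n\Gamma}^{\otimes n}$ for some signed permutation matrices $R_n$.

Fix a bounded continuous loss $\mathcal L\ge0$ with convex symmetric sublevel sets. The local risk of an estimator is
$$\mathcal R(\tilde\alpha)=\sup_{\text{local sequences}}\ \limsup_n\ \mathrm E_{P_n}\mathcal L\big(\sqrt n(\tilde\alpha-\alpha_n)\big).$$
The relabelings have no effect on the risk of an estimator that ignores the order and signs of the instruments, such as Lasso-IV.

### 4.2. The bound and its attainment

**Theorem 3 (Efficiency bound).** *Under Conditions GI and NT, every sequence of estimators satisfies*
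$$\mathcal R(\tilde\alpha)\ \ge\ \mathcal R_*:=\mathrm E\,\mathcal L\big(\mathcal N(0,J_*^{-1})\big).$$

Algorithm A.3 selects instruments by an empirical version of (4.1) on $K-1$ folds, and applies Algorithm A.1 on the remaining fold. It does not use $r$, $\Gamma$ or $\kappa$. Denote its output by $(\hat\alpha_K,\hat V_K)$.

**Theorem 4 (Attainment).** *Suppose Conditions GI and NT hold.*

1. *For every sufficiently large $K$, $\hat V_K^{-1/2}\sqrt n(\hat\alpha_K-\alpha_n)\to_d\mathcal N(0,\mathrm{Id})$ along every local sequence. Moreover $\mathcal R(\hat\alpha_K)\to\mathcal R_*$ as $K\to\infty$. Hence $\inf_{\tilde\alpha}\mathcal R(\tilde\alpha)=\mathcal R_*$.*
2. *The estimator of Theorem 1 with $\mathcal G_s$ and $s\log(ep/s)=o(n)$, and the estimator of Algorithm A.2, have risk exactly $\mathcal R_*$ whenever $A_{S^*}$ is available to them.*

The following case isolates the role of heteroscedasticity, because the first stage is sparse.

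**Corollary 1 (A sharp threshold for Chamberlain's bound).** *Suppose Condition GI holds with $k=1$, $\Gamma=(\beta,\gamma)$ and $D=X_1=\beta'x$. Let $\beta$ have $o(n/\ell)$ nonzero entries. Let $\gamma$ have $t$ nonzero entries, each $\pm t^{-1/2}$, on a support disjoint from that of $\beta$. Let $\iota$ be the conditional mutual information of $z$ and $X_2$ given $X_1$. In each of the following cases Condition NT holds, and*
$$J_*^{-1}=\begin{cases}\Lambda^*&\text{if }\ \limsup_n\, t\log(p/n)/n<\iota,\\[2pt] \Lambda^D&\text{if }\ \liminf_n\, t\log(p/n)/n>\iota.\end{cases}$$

**Comment 4.2.** Let $d=X_1+v$ and $\epsilon=\sqrt{a(X_1)a(X_2)}\,e$. Here $(e,v)$ is a nondegenerate centered normal vector with unit variances, independent of $x$, and $a$ equals $1$ on the negative half-line and $9$ elsewhere. Then
$$V(D)=25,\qquad \Lambda^D=9,\qquad \Lambda^*=81/25.$$
Take $\beta$ with bounded support, $p=n^2$ and $t=n$. The BCCH conditions hold, and Algorithm A.2 is minimax with variance $9$. The alternatives used to prove Theorem 3 change the first stage by only $O(n^{-1/2})$ in $L^2$, so they remain approximately sparse.

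## Appendix A. Implementation Algorithms

Generalized inverses are used if a matrix is singular.

**Algorithm A.1 (Residual-weighted Lasso IV).**

1. Assign observations to samples $a$ and $b$ by independent fair coins.
2. Solve (2.1) with $\hat\omega_i=1$. Use the fit as an instrument within sample $a$ to obtain an IV estimate $\tilde\alpha^a$.
3. Solve (2.1) with $\hat\omega_i=(y_i-d_i'\tilde\alpha^a)^2$, and call the solution $\hat\Pi^a$. Obtain $\hat\Pi^b$ in the same way.
4. Set $\hat A_i=\hat\Pi^{b\prime}g_i$ for $i\in a$ and $\hat A_i=\hat\Pi^{a\prime}g_i$ for $i\in b$. Compute (2.2).

**Algorithm A.2 (Pilot dictionary).**

1. Draw independent Bernoulli variables $\xi_i$ with mean $\varpi=1/\log n$.
2. For each endogenous component $l$, put $\hat c_l=\mathbb E_n[\xi_id_{il}]/\varpi$ and $\check d_{il}=\hat c_l+\xi_i(d_{il}-\hat c_l)/\varpi$. Let $\tilde\beta_l$ minimize $\mathbb E_n(\check d_{il}-f_i'b)^2$ over $\|b\|_1\le n^{1/4}$.
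3. Let $\tilde W_i$ consist of the fits $f_i'\tilde\beta_l$ and the exogenous components of $d_i$.
4. Run Algorithm A.1 on the observations with $\xi_i=0$, using all half-spaces in $\tilde W_i$ and $\nu=k+1$.

The third algorithm uses a fixed list of densities. For each dimension $r'$, take a countable family of bounded Lipschitz functions $\psi$ on $\mathbb R^{1+k}\times\mathbb R^{r'}$ whose bounded pointwise limits include all bounded continuous functions. With $\xi\sim\mathcal N(0,\mathrm{Id}_{r'})$, put
$$\varphi(z,X)=e^{\psi(z,X)}\big/\,\mathrm E_\xi e^{\psi(z,\xi)}.$$
Enumerate all these functions, over all $r'$, in one list $\mathcal Q$. For a $p\times r'$ matrix $\Xi$ with $\Xi'\Xi\preceq\mathrm{Id}$, define
$$\varphi^\Xi(z,x)=\mathrm E_\xi\,\varphi\big(z,\ \Xi'x+(\mathrm{Id}-\Xi'\Xi)^{1/2}\xi\big).$$

Set
$$m=\lceil n\ell^{-1/2}\rceil,\qquad m_0=\lfloor n\ell^{-3/4}\rfloor,\qquad M_n=\lceil\log\ell\rceil.$$
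A pair $(\varphi,\Xi)$ is a *candidate* if:

- $\varphi$ is among the first $M_n$ members of $\mathcal Q$, with $r'\le M_n$ and $1/M_n\le\varphi\le M_n$;
- $\Xi'\Xi\preceq\mathrm{Id}$, the entries of $\Xi$ lie in $(M_n\sqrt m)^{-1}\mathbb Z$, and its row support $S(\Xi)$ has at most $m_0$ elements.

**Algorithm A.3 (Selection by penalized information).**

1. Divide the data into $K\ge3$ folds of nearly equal size. Draw one $u$ uniformly from $[1+2/K,\,1+3/K]$.
2. For each fold, maximize over candidates the average of $\log\varphi^\Xi$ on the other folds, minus $u\tau|S(\Xi)|$. Let $\hat S$ be the selected support.
3. Run Algorithm A.1 within that fold, using all half-spaces in $x_{\hat S}$ and $\nu=m_0+1$.
4. Average the $K$ estimates, and the $K$ variance estimates, with weights proportional to fold size.

## Appendix B. Tools

We use four standard facts.

**(F1)** For a class of vectors in $\{0,1\}^n$ with VC dimension $O(\nu)$, the Rademacher average is $O(\sqrt{\nu/n})$. The class of pairwise products also has VC dimension $O(\nu)$. See van der Vaart and Wellner (1996, Sections 2.6 and 2.14).

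**(F2)** If $(U,\tilde U)$ is jointly Gaussian and $a,b$ are Lipschitz, then
$$|\mathrm{Cov}(a(U),b(\tilde U))|\le\mathrm{Lip}(a)\,\mathrm{Lip}(b)\,\|\mathrm{Cov}(U,\tilde U)\|.$$
This follows from Gaussian interpolation.

**(F3)** Write $\mathsf L(b)=\prod_{i\le n}(1+b(Z_i)/\sqrt n)$. If $b,b'$ have mean zero under $P$ and are bounded by $\sqrt n/2$, then
$$\|\mathsf L(b)-\mathsf L(b')\|_{L^1(P^{\otimes n})}\le2\|b-b'\|_{L^2(P)}.$$
This follows from subadditivity of squared Hellinger distance.

**(F4)** If experiments $(Q_{n,h})_{h\in\mathbb R^k}$ are locally asymptotically normal with nonsingular information $J$, then any statistics $U_n$ satisfy
$$\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}\mathrm E_{Q_{n,h}}\mathcal L(U_n-h)\ge\mathrm E\mathcal L(\mathcal N(0,J^{-1})).$$
This is the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5).

Let $\mathcal X=\sigma(x_1,\dots,x_n)$ and $\varrho=\rho^{1-2/q}$. Note that $\lambda^{-j}\varrho\to0$ for every fixed $j$.

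**Lemma 1 (Uniform deviations).** *Let $U_i$ be independent given $\mathcal X$, with $\bar{\mathrm E}|U_i|^{q/2}\lesssim1$. Under Condition DC,*
$$\max_{j,l}\big|\mathbb E_n[g_{ij}g_{il}(U_i-\mathrm E[U_i\mid\mathcal X])]\big|\lesssim_P\varrho .$$

*Proof.* Truncate $U_i$ at level $M$. The tails contribute $O(M^{1-q/2})$ in expectation. By conditional symmetrization, contraction and (F1), the truncated part contributes $O(M\rho)$. Take $M=\rho^{-2/q}$. ∎

**Lemma 2 (Approximation).** *If $B$ is available, then for each $\eta>0$ there are a constant $C_\eta$ and matrices $\Pi_\eta$ with $\|\Pi_\eta\|_1\le C_\eta$ and $\mathbb E_n\|B_i-\Pi_\eta'g_i\|^2\le\eta+o_P(1)$.*

*Proof.* The array $\|B_i\|^2$ is asymptotically uniformly integrable under $\bar{\mathrm E}$. By the law of large numbers it suffices to treat $B_i=h(W_i)$ with $h$ bounded and continuous. The fraction of the $W_i$, or of the $\tilde W_i$, outside the centered cube of side $M$ is at most $C/M+o_P(1)$.

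Apply Fejér's theorem to a continuous periodic function that agrees with $h$ on a large cube. This gives a trigonometric polynomial that is bounded by $\sup\|h\|$ and uniformly close to $h$ on the cube, and we may replace $h$ by it. Since it is bounded and Lipschitz, we may then replace $W_i$ by $\tilde W_i$. On any prescribed cube, each of its finitely many terms $\cos(b'w+t)$ is uniformly close to a step function of $b'w$ that is bounded by one everywhere. Such a step function is a finite combination of half-space indicators. ∎

**Lemma 3 (Ghost-sample inequality).** *Let $\theta$ be random. Given $\theta$, let $Z_1,\dots,Z_N$ be i.i.d., with $N>n$, and let $b_\theta(Z_i)$ be bounded with mean zero. Put $\bar b_i=\mathrm E[b_\theta(Z_i)\mid Z_1,\dots,Z_N]$. For every statistic $U=U(Z_1,\dots,Z_n)$ with $|U|\le1$,*
$$\Big(\mathrm E\Big[U\sum_{i\le n}b_\theta(Z_i)\Big]\Big)^2\le\frac{2nN}{N-n}\,\mathrm E\bar b_N^2 .$$

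*Proof.* Put $c_i=1$ for $i\le n$ and $c_i=-n/(N-n)$ for $i>n$. Then $\sum c_i=0$ and $\sum c_i^2=nN/(N-n)$. Let $\varsigma$ be an independent uniform permutation of $\{1,\dots,N\}$, and let $U_\varsigma=U(Z_{\varsigma(1)},\dots,Z_{\varsigma(n)})$.

The terms with $i>n$ have mean zero given $\theta$ and the first $n$ observations. By exchangeability, and then by conditioning on $\varsigma$ and the data,
$$\mathrm E\Big[U\sum_{i\le n}b_\theta(Z_i)\Big]=\mathrm E\Big[U_\varsigma\sum_{i\le N}c_ib_\theta(Z_{\varsigma(i)})\Big]=\mathrm E\Big[U_\varsigma\sum_{i\le N}c_i\bar b_{\varsigma(i)}\Big].$$
Given the data, the last sum has mean zero and variance at most $(N-1)^{-1}\sum c_i^2\sum\bar b_i^2$. Apply Cauchy–Schwarz. ∎

**Lemma 4 (Signed permutations).** *Let $(a_{jl})$ be a $p'\times p'$ array with $\sum a_{jl}^2\le1$ and $|a_{jl}|\le b$. For independent random signs $\xi_j$, an independent uniform permutation $\varsigma$, and $t>0$,*
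$$\mathrm E\exp\Big(t\sum_j\xi_ja_{j\varsigma(j)}\Big)\le\exp\big(t^2e^{1+tb}/p'\big).$$

*Proof.* Put $c_{jl}=\cosh(ta_{jl})-1\le t^2a_{jl}^2e^{tb}$. The left side is $\mathrm E\prod_j(1+c_{j\varsigma(j)})$. Expand the product and use $(p'-i)!/p'!\le(e/p')^i$. The result is at most $\prod_j\{1+(e/p')\sum_lc_{jl}\}$, which gives the bound. ∎

From here on, in statements under Condition GI, $P_z$ is the law of $z$ and $\mu=P_z\otimes\mathcal N(0,\mathrm{Id}_p)$. For a function $\psi(z,X)$, write $\psi_\Theta(z,x)=\psi(z,\Theta'x)$. Let $\psi_{\Theta,S}$ be its Gaussian integral over the coordinates of $x$ outside $S$. Thus $dP_\Theta=\kappa_\Theta\,d\mu$ and $I(S)=\mathrm E\log\kappa_{\Gamma,S}$.

**Lemma 5 (Smooth surrogate).** *For every $\eta>0$ there is $\varphi\in\mathcal Q$ with $r'=r$ and $\mathrm E\log(\kappa/\varphi)\le\eta$. For all $S$ it satisfies*
$$I(S)-\eta\le\mathrm E\log\varphi_{\Gamma,S}\le I(S).$$

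*Proof.* By the Donsker–Varadhan formula, $I_{\max}$ is the supremum of $\mathrm E\psi-\log\int e^{\psi_\Gamma}d\mu$ over bounded continuous $\psi$. By dominated convergence the countable family suffices. By Jensen's inequality, $\mathrm E\log\varphi$ is at least this expression. Finally, $I(S)-\mathrm E\log\varphi_{\Gamma,S}$ is the Kullback–Leibler divergence between the $(z,x_S)$-marginals of $\kappa_\Gamma\mu$ and $\varphi_\Gamma\mu$, so it lies in $[0,\eta]$. ∎

Every $\varphi\in\mathcal Q$ is bounded above, bounded away from zero, and Lipschitz in $X$ uniformly in $z$.

**Lemma 6 (Near-maximizers).** *If there is no tie at $u$, any two near-maximizers $S,T$ at $u$ satisfy $\mathrm E\|A_S-A_T\|^2\to0$ and $J(S)-J(T)\to0$. Under Condition NT,*
$$\lim_{\delta\to0}\limsup_n\ \sup\big\{\|J(S)-J_*\|:\ I(S)-\tau|S|\ge\Phi_n(1)-\delta\big\}=0. \tag{B.1}$$

*Proof.* The coordinates of $x$ are independent, so in the usual notation for conditional mutual information,
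$$I(z;x_{S\setminus T}\mid x_T)=I(z,x_{T\setminus S};x_{S\setminus T}\mid x_{S\cap T})\ge I(z;x_{S\setminus T}\mid x_{S\cap T}).$$
This is supermodularity:
$$I(S\cup T)+I(S\cap T)\ge I(S)+I(T). \tag{B.2}$$
Hence $S\cup T$ is a near-maximizer. As there is no tie, $I(S\cup T)-I(S)\to0$.

By Pinsker's inequality, $\mathrm E[\psi(z)\mid x_{S\cup T}]-\mathrm E[\psi(z)\mid x_S]\to0$ in $L^1$ for bounded $\psi$. By truncation this extends to $d$ and $\epsilon^2$. The conditional variances lie in $[c,C]$ and the instruments $A_S$ are bounded in $L^q$, so $A_{S\cup T}-A_S\to0$ in $L^2$. The same holds for $T$. This proves the first claim, and (B.1) follows by a diagonal argument. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1. Proof of Theorem 1

**Step 1 (An oracle program).** Let either $\omega_i=1$ for all $i$ or $\omega_i=\sigma_i^2$ for all $i$. Let $\Pi^\circ$ minimize
$$L(\Pi)=\mathbb E_n\big[\omega_i\|\Pi'g_i-D_i/\omega_i\|^2\big]+2\lambda\|\Pi\|_1 .$$
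Put $A_i^\circ=\Pi^{\circ\prime}g_i$, $G=\mathbb E_n[A_i^\circ D_i']$ and $\Omega=\mathbb E_n[\omega_iA_i^\circ A_i^{\circ\prime}]$. These are $\mathcal X$-measurable. Comparison with $\Pi=0$ gives $\mathbb E_n\|A_i^\circ\|^2\lesssim_P1$ and $\|\Pi^\circ\|_1\lesssim_P1/\lambda$. So $\Pi^\circ$ is feasible in (2.1) with probability tending to one.

The first-order conditions are $\mathbb E_n[g_{ij}(D_i-\omega_iA_i^\circ)]=\lambda u_j$, where $\|u_j\|\le1$ and $u_j=\Pi_j^\circ/\|\Pi_j^\circ\|$ if $\Pi^\circ_j\neq0$. They imply, for every $\Pi$,
$$G-\Omega=\lambda\sum_{j:\,\Pi_j^\circ\ne0}\frac{\Pi_j^\circ\Pi_j^{\circ\prime}}{\|\Pi_j^\circ\|}\succeq0,\qquad \big\|\mathbb E_n[\Pi'g_i(D_i-\omega_iA_i^\circ)']\big\|\le\lambda\|\Pi\|_1, \tag{C.1}$$
$$L(\Pi)-L(\Pi^\circ)\ge\mathbb E_n\big[\omega_i\|\Pi'g_i-A_i^\circ\|^2\big]. \tag{C.2}$$
In particular $G$ is symmetric.

Let $B$ be available. Lemma 2, (C.1) and Cauchy–Schwarz give $\mathbb E_n[B_i(D_i-\omega_iA_i^\circ)']\to_P0$. By the matrix Cauchy–Schwarz inequality and the law of large numbers,
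$$\begin{aligned}G\succeq\Omega&\succeq\mathbb E_n[\omega_iA_i^\circ B_i']\,\mathbb E_n[\omega_iB_iB_i']^{-1}\,\mathbb E_n[\omega_iB_iA_i^{\circ\prime}]\\&=\bar{\mathrm E}[d_iB_i']\,\bar{\mathrm E}[\omega_iB_iB_i']^{-1}\,\bar{\mathrm E}[B_id_i']+o_P(1).\end{aligned}$$
Thus $G$, $\Omega$ and their inverses are $O_P(1)$ for both choices of $\omega$. For $\omega_i=\sigma_i^2$ we obtain
$$V^\circ:=G^{-1}\Omega G^{-1}\preceq G^{-1}\preceq V(B)+o_P(1). \tag{C.3}$$

**Step 2 (The estimated instruments).** Apply Lemma 1 to $2\cdot1\{i\in a\}$ times each of $1$, $d_{il}$, $\epsilon_i$ and $\epsilon_i^2$. With $\hat\omega_i=1$, the objective in (2.1) equals $L$, up to a term free of $\Pi$, plus $O_P(\lambda^{-4}\varrho)$ uniformly on the feasible set. By (C.2) its fit $\tilde A_i$ satisfies $\mathbb E_n\|\tilde A_i-A_i^\circ\|^2\to_P0$.

Lemma 1 now gives $\mathbb E_a[\tilde A_id_i']=G+o_P(1)$ and $\mathbb E_a[\tilde A_i\epsilon_i]=O_P(\lambda^{-2}\varrho)$. Hence $\|\tilde\alpha^a-\alpha_0\|\lesssim_P\lambda^{-2}\varrho$, and
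$$\mathbb E_a\big|(y_i-d_i'\tilde\alpha^a)^2-\epsilon_i^2\big|\lesssim_P\lambda^{-2}\varrho.$$

From now on take $\omega_i=\sigma_i^2$. Feasible fits are bounded by $\lambda^{-2}$. So the residual-weighted objective equals $L$, up to a term free of $\Pi$, plus $O_P(\lambda^{-6}\varrho)$. By (C.2),
$$\mathbb E_n\|\hat\Pi^{a\prime}g_i-A_i^\circ\|^2\to_P0, \tag{C.4}$$
and likewise for $\hat\Pi^b$.

**Step 3 (Asymptotic normality).** Condition on $\mathcal X$, the split, and the data in sample $b$. Then $n^{-1/2}\sum_{i\in a}(\hat A_i-A_i^\circ)\epsilon_i$ has mean zero, and its variance is $o_P(1)$ by (C.4). The same holds with the samples exchanged. Lemma 1 and (C.4) also give $\hat G=G+o_P(1)$. Therefore
$$\sqrt n(\hat\alpha-\alpha_0)=G^{-1}\sqrt n\,\mathbb E_n[A_i^\circ\epsilon_i]+o_P(1). \tag{C.5}$$
Given $\mathcal X$, the leading term has variance $V^\circ$. Its Lyapunov ratio is $O_P(n^{1-q/2}\lambda^{-2q})=o_P(1)$, because $1/\lambda\le\log n$. So it is conditionally asymptotically normal.

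**Step 4 (Variance estimation).** Replacing the squared residuals in (2.2) by $\epsilon_i^2$ costs $O_P(\lambda^{-4}n^{-1/2})$. Lemma 1 and (C.4) give $\mathbb E_n[\epsilon_i^2\hat A_i\hat A_i']=\Omega+o_P(1)$. Thus $\hat V=V^\circ+o_P(1)$. With (C.3) this proves parts 1 and 2.

If $A^*$ is available, the inequality $L(\Pi^\circ)\le L(\Pi_\eta)$ gives $\mathbb E_n\|A_i^\circ-A_i^*\|^2\to_P0$. Then $G$ and $\Omega$ equal $(\Lambda^*)^{-1}+o_P(1)$, and part 3 follows from (C.5). ∎

### C.2. Proof of Theorem 2

**Step 1 (The pilot fit).** We use the following consequences of the BCCH hypotheses, for each endogenous component $l$.

- Their Condition SM gives Condition EM, strength of $D$, $s^2=o(n)$, and $\log^3p=o(n)$.
- Their Condition AS gives an $s$-sparse $\beta_{l0}$ with $\mathbb E_n(D_{il}-f_i'\beta_{l0})^2\lesssim_Ps/n$.
- Their Condition RE, which their Condition SE implies, gives $\|\beta_{l0}\|_1^2\lesssim_Ps\,\mathbb E_n(f_i'\beta_{l0})^2\lesssim_Ps$. So $\beta_{l0}$ is feasible with probability tending to one.
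- Their Condition RF gives $\max_j\mathbb E_n[f_{ij}^2(d_{il}-\bar{\mathrm E}d_{il})^2]\lesssim_P1$ and $\max_{i,j}f_{ij}^2=o_P(n)$. By Steps 2 and 3 of the proof of their Theorem 1, it also gives $\max_j|\mathbb E_n[f_{ij}v_{il}]|\lesssim_P\sqrt{\log(p\vee n)/n}$.

We have $\hat c_l-\bar{\mathrm E}d_{il}=O_P((n\varpi)^{-1/2})$ and
$$\check d_{il}-D_{il}=v_{il}+(\xi_i/\varpi-1)(d_{il}-\bar{\mathrm E}d_{il})-(\xi_i/\varpi-1)(\hat c_l-\bar{\mathrm E}d_{il}).$$
Hoeffding's inequality for the $\xi_i$, given the data, yields
$$\max_j|\mathbb E_n[f_{ij}(\check d_{il}-D_{il})]|\lesssim_P\varpi^{-3/2}\sqrt{\log(p\vee n)/n}.$$
Comparing $\tilde\beta_l$ with $\beta_{l0}$ gives
$$\mathbb E_n(f_i'\tilde\beta_l-D_{il})^2\lesssim_P s/n+n^{1/4}\varpi^{-3/2}\sqrt{\log(p\vee n)/n}\to0 .$$
So the dictionary covers $D$. Since $\bar{\mathrm E}\|D_i\|^q\lesssim1$, the index $D$ generates the instrument $D$, which is therefore available.

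**Step 2 (Discarding the pilot).** Enlarge $\mathcal X$ by all the $\xi_i$ and the observations with $\xi_i=1$. The dictionary is measurable with respect to the enlarged field. The remaining observations are conditionally independent, with unchanged conditional laws. Deleting the pilot changes the average of any array with bounded first moment by $o_P(1)$. Hence the proof of Theorem 1 applies. ∎

## Appendix D. Proof of Theorem 3

We reveal a set $T$ that nearly maximizes (4.1), and relabel the other instruments at random. Steps 2 and 3 show that the data say almost nothing about the relabeled part. Steps 4 and 5 construct alternatives whose score is detectable only through $(z,x_T)$. Step 6 applies (F4).

**Step 1 (The prior).** Order the rows $\gamma_j'$ of $\Gamma$ by decreasing norm, so that $\|\gamma_j\|^2\le r/j$. Fix $\delta\in(0,1)$. Let $T$ maximize $(1+2\delta)I(T)-\tau|T|$ among sets containing the first $\lfloor\delta/\tau\rfloor$ rows. Then $|T|=O(1/\tau)=o(n)$, and
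$$\|\gamma_j\|^2\le r\tau/\delta\ \ (j\notin T),\qquad I(T\cup F)-I(T)\le\frac{\tau|F|}{1+2\delta}\ \ (F\subseteq T^c). \tag{D.1}$$
Comparison with the union of $S^*$ and those first rows gives
$$I(T)-\tau|T|\ge\Phi_n(1)-\delta(1+2I_{\max}). \tag{D.2}$$

Let $\Theta=R\Gamma$, where $R$ is a uniform signed permutation fixing the coordinates in $T$. We regard $R$ as part of the parameter and call this prior $\pi$. Let $H(\Theta)$ be the positions to which $R$ sends the $m$ largest rows outside $T$. Rows of $\Theta$ outside $T\cup H(\Theta)$ have squared norm at most $r/m$. For any $\psi$, the function $\psi_{\Theta,T}$ does not depend on $\Theta$, and we denote it by $\psi_T$.

**Step 2 (Posterior draws are nearly orthogonal outside $T$).** Let $N=\lfloor(1+\delta)n\rfloor$. Draw $\Theta\sim\pi$, then $Z_i=(z_i,x_i)$ for $i\le N$ from $P_\Theta$, and then $\tilde\Theta$ from the posterior. We claim that their rows satisfy
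$$\Big\|\sum_{j\notin T}\theta_j\tilde\theta_j'\Big\|\to_P0. \tag{D.3}$$
Put $F=H(\Theta)\cap H(\tilde\Theta)$ and $\Upsilon=\sum_{j\notin T\cup F}\theta_j\tilde\theta_j'$. By (D.1) it suffices to show $\|\Upsilon\|\to_P0$ and $\tau|F|\to_P0$.

First let $\Theta,\tilde\Theta$ be independent draws from $\pi$. Given $\Theta$, each entry of $\Upsilon$ has the form in Lemma 4, with $p'=p-|T|$ and
$$b=r\sqrt{\tau/(\delta m)}=O(\ell^{3/4}/n).$$
Take $t=C'n$ with $C'$ an arbitrary constant. The exponent in Lemma 4 is then $O(ne^{-\ell+O(\ell^{3/4})})=o(n)$. Hence, for every $\zeta>0$,
$$n^{-1}\log\pi^{\otimes2}(\|\Upsilon\|>\zeta)\to-\infty. \tag{D.4}$$
Also, for any fixed $F_0\subseteq T^c$ and large $n$,
$$\pi\big(F_0\subseteq H(\tilde\Theta)\big)\le(m/p')^{|F_0|}\le e^{-\ell|F_0|}. \tag{D.5}$$

Now return to the posterior draw. Put $L_\Theta=\prod_{i\le N}\kappa_\Theta(Z_i)$ and $\bar L=\int L_\Theta\,d\pi$. The joint density of $\Theta$, $\tilde\Theta$ and the data, with respect to $\pi^{\otimes2}\otimes\mu^{\otimes N}$, is $L_\Theta L_{\tilde\Theta}/\bar L$.

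Fix $\eta>0$ and take $\varphi$ from Lemma 5. Let $G_\Theta$, $G_{\Theta,S}$ and $G_T$ be the sample products of $\varphi_\Theta$, $\varphi_{\Theta,S}$ and $\varphi_T$. Let $I_\Theta$ denote mutual information under $P_\Theta$. Consider the event $\mathcal E$ on which:

- (a) $L_\Theta\le e^{2\eta N}G_\Theta$ and $L_{\tilde\Theta}\le e^{2\eta N}G_{\tilde\Theta}$;
- (b) $G_{\Theta,T\cup F_0}\le e^{N(I_\Theta(T\cup F_0)+\eta)}$ for all $F_0\subseteq H(\Theta)$;
- (c) $\bar L\ge e^{-\eta N}G_T\ge e^{N(I(T)-3\eta)}$.

This event has probability tending to one. Part (a) follows from the law of large numbers, since $\tilde\Theta$ and $\Theta$ have the same joint law with the data. Part (b) follows from Lemma 5, Hoeffding's inequality, and a union bound over $2^m=e^{o(n)}$ sets. The first inequality in (c) fails with probability at most $e^{-\eta N}\int G_T\,d\mu^{\otimes N}=e^{-\eta N}$. The second follows from Lemma 5 and Hoeffding's inequality.

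On $\mathcal E$ the joint density is at most
$$e^{N(I_\Theta(T\cup F)-I(T)+8\eta)}\ G_\Theta G_{\tilde\Theta}/G_{\Theta,T\cup F}.$$
Condition on $(z,x_{T\cup F})$ under $\mu$ and apply (F2). This gives
$$\int\frac{\varphi_\Theta\,\varphi_{\tilde\Theta}}{\varphi_{\Theta,T\cup F}}\,d\mu\le\int\varphi_{\tilde\Theta,T\cup F}\,d\mu+C_\varphi\|\Upsilon\|=1+C_\varphi\|\Upsilon\|.$$
So for any set $\mathcal B$ of pairs $(\Theta,\tilde\Theta)$,
$$\mathrm P(\mathcal E\cap\mathcal B)\le\int_{\mathcal B}\exp\Big\{N\big(I_\Theta(T\cup F)-I(T)+8\eta+C_\varphi\|\Upsilon\|\big)\Big\}\,d\pi^{\otimes2}. \tag{D.6}$$

The integrand is $e^{O(n)}$, so (D.4) gives $\|\Upsilon\|\to_P0$. Next take $\mathcal B=\{C_\varphi\|\Upsilon\|\le\eta,\ \tau|F|>\zeta\}$. By (D.1),
$$N\big(I_\Theta(T\cup F)-I(T)\big)\le\frac{1+\delta}{1+2\delta}\,\ell|F|.$$
Sum over the $2^m$ possible values of $F$ given $\Theta$, and use (D.5). Then (D.6) is at most
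$$2^m\exp\Big\{9\eta N-\frac{\delta\zeta n}{1+2\delta}\Big\},$$
which tends to zero for small $\eta$. This proves (D.3).

**Step 3 (Prediction of a new observation).** For every fixed $\psi$ with $\int|\psi_\Gamma|\,d\mu<\infty$,
$$\sup_{|\mathsf t|\le1}\ \mathrm E\Big|\int\mathsf t(Z_1,\dots,Z_N;\,\cdot\,)\,(\psi_\Theta-\psi_T)\,d\mu\Big|\to0. \tag{D.7}$$
By $L^1$ approximation we may assume that $\psi$ is bounded and Lipschitz. Let $\mathsf s_\Theta$ be the sign of the integral. The expectation equals
$$\mathrm E\int\mathsf t\ \mathrm E[\mathsf s_\Theta(\psi_\Theta-\psi_T)\mid Z_1,\dots,Z_N]\,d\mu.$$
By Cauchy–Schwarz and (F2), its square is at most
$$\mathrm E\Big|\int(\psi_\Theta-\psi_T)(\psi_{\tilde\Theta}-\psi_T)\,d\mu\Big|\le\mathrm{Lip}(\psi)^2\ \mathrm E\Big\|\sum_{j\notin T}\theta_j\tilde\theta_j'\Big\|.$$
The last norm is at most one, so (D.3) gives (D.7).

**Step 4 (Least favorable alternatives).** Fix $h\in\mathbb R^k$ and a new $\eta>0$. In this step expectations and $L^2$ norms are under $P_\Theta$, and $C$ does not depend on $\eta$.

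By Condition GI(iii), there is a bounded truncation $\epsilon^\flat$ of $\epsilon$ with $\mathrm E[\epsilon^\flat\epsilon\mid x]\ge c/2$. Put
$$e_T=\frac{\epsilon^\flat-\mathrm E[\epsilon^\flat\mid x_T]}{\mathrm E[\epsilon^\flat\epsilon\mid x_T]}.$$
This function is bounded, with $\mathrm E[e_T\mid x_T]=0$ and $\mathrm E[e_T\epsilon\mid x_T]=1$. Define $e$ in the same way with $x$ in place of $x_T$.

Let $\chi=h'(D-\sigma^2A_T)$, so that $\mathrm E[\chi\mid x_T]=0$. For a constant $M$, put
$$\mathcal W=\{\kappa_\Theta\ge1/M,\ \|D\|\le M\}\cap\{\kappa_T\le M,\ \|A_T\|\le M\},\qquad b^0=\chi\,e_T\,\frac{\kappa_T}{\kappa_\Theta}\,1_{\mathcal W}.$$
The function $b^0$ is bounded uniformly in $n$.

Under the probability measure $\kappa_T\mu$, the vector $x$ is standard normal, so $\chi$ is bounded in $L^q$. The densities $\kappa_T$ are uniformly integrable under $\mu$, because they are conditional expectations of a variable with a fixed law. Also $\kappa>0$. It follows that $(\kappa_T\mu)(\mathcal W^c)\to0$ as $M\to\infty$, uniformly in $n$. We can therefore fix $M$ with
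$$\int\chi^2\,1_{\mathcal W^c}\,\kappa_T\,d\mu\le\eta^2 .$$

Direct integration gives
$$\begin{aligned}\mathrm E[b^0\mid z,x_T]&=-e_T\int\chi1_{\mathcal W^c}\,d\mathcal N(x_{T^c}),\\ \mathrm E[b^0\mid x]&=-\chi\int e_T1_{\mathcal W^c}\kappa_T\,dP_z,\\ \mathrm E[b^0\epsilon\mid x]-\chi&=-\chi\int e_T\epsilon1_{\mathcal W^c}\kappa_T\,dP_z .\end{aligned}$$
By Cauchy–Schwarz, each of the three has $L^2$ norm at most $C\eta$.

Put $b_\Theta=b^0-\mathrm E[b^0\mid z,x_T]$. Let $\bar b(z,x_T)$ be a centered truncation of $h'A_T\epsilon$, bounded uniformly in $n$ and within $\eta$ of it in $L^2$. Then $b^+=\bar b+b_\Theta$ is bounded, has mean zero, and satisfies
$$\big\|\mathrm E[b^+\mid x]\big\|_{L^2}+\big\|\mathrm E[b^+\epsilon\mid x]-h'D\big\|_{L^2}\le C\eta. \tag{D.8}$$

We now adjust $b^+$ so that the IV restriction holds exactly. With $t=h/\sqrt n$, let
$$c_n(x)=\frac{h'D-\mathrm E[b^+(\epsilon-v't)\mid x]}{\mathrm E[e(\epsilon-v't)\mid x]} .$$
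The denominator is $1+O(n^{-1/2})$. So $\|c_n\|_{L^2}\le C\eta+o(1)$ and $|c_n|\lesssim1+\|D\|$. Fix $a\in(1/q,1/2)$. Define $P_{\Theta,h}$ by keeping the law of $x$ and changing the conditional law of $z$ as follows.

- Where $\|D\|\le n^a$, multiply it by $1+n^{-1/2}(b^+-\mathrm E[b^+\mid x]+c_ne)$. This factor tends to one uniformly.
- Elsewhere, keep the conditional law of $(d,\epsilon)$ and set $y=d'(\alpha_0+t)+\epsilon$. This region has probability $o(1/n)$.

By the choice of $c_n$, the IV model holds under $P_{\Theta,h}$ with coefficient $\alpha_0+t$. Condition EM holds by GI(iii), and the first stage changes by $O(n^{-1/2})$ in $L^2$. Apart from the exceptional region, the $\chi^2$ divergence from $P_\Theta$ is $O(1/n)$. So these laws form local sequences, uniformly in $\Theta$. By (F3) and (D.8),
$$\big\|P_{\Theta,h}^{\otimes n}-\mathsf L(b^+)P_\Theta^{\otimes n}\big\|_{TV}\le C\eta+o(1). \tag{D.9}$$

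**Step 5 (The component $b_\Theta$ is undetectable).** Let $\bar P_0=\int P_\Theta^{\otimes n}d\pi$. We claim that
$$\Big\|\int\mathsf L(b_\Theta)P_\Theta^{\otimes n}\,d\pi-\bar P_0\Big\|_{TV}\to0. \tag{D.10}$$

The definitions give $b^0\kappa_\Theta=a_1\psi_{1,\Theta}+a_2\psi_{2,\Theta}$. Here $\psi_1,\psi_2$ are the fixed functions $h'D$ and $\sigma^2$ multiplied by $1\{\kappa\ge1/M,\|D\|\le M\}$, and $a_1,a_2$ are uniformly bounded functions of $(z,x_T)$. Hence
$$b_\Theta\kappa_\Theta=\sum_{l=1}^2a_l(\psi_{l,\Theta}-\psi_{l,T})-\mathrm E[b^0\mid z,x_T]\,(\kappa_\Theta-\kappa_T).$$
By (D.7), $\ \sup_{|\mathsf t|\le1}\mathrm E|\int\mathsf t\,b_\Theta\,dP_\Theta|\to0$.

For $\omega\in[0,1]$, let $\mathrm E_\omega$ refer to $\Theta\sim\pi$ and observations drawn from $(1+\omega b_\Theta/\sqrt n)P_\Theta$. Under this law $b^\omega=b_\Theta/(1+\omega b_\Theta/\sqrt n)$ is bounded and has mean zero given $\Theta$. For a statistic $U(Z_1,\dots,Z_n)$ with $|U|\le1$, Lemma 3 with $N+1$ observations gives
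$$\Big(\frac{d}{d\omega}\mathrm E_\omega U\Big)^2=\frac1n\Big(\mathrm E_\omega\Big[U\sum_{i\le n}b^\omega(Z_i)\Big]\Big)^2\le\frac6\delta\,\mathrm E_\omega Y^2,$$
where $Y=\mathrm E_\omega[b^\omega(Z_{N+1})\mid Z_1,\dots,Z_{N+1}]$. Since $Y$ is bounded, taking $\mathsf t=\operatorname{sign}Y$ gives
$$\mathrm E_\omega Y^2\lesssim\mathrm E_\omega|Y|=\mathrm E_\omega\int\mathsf t\,b_\Theta\,dP_\Theta .$$
The last integral is bounded. The likelihood ratio of $(\Theta,Z_1,\dots,Z_N)$ under $\mathrm E_\omega$ relative to $\mathrm E_0$ has bounded second moment. By Cauchy–Schwarz the right side therefore tends to zero, uniformly in $\omega$. Integrating over $\omega$ proves (D.10).

**Step 6 (Conclusion).** We have $\mathrm E[\bar b\,b_\Theta]=0$, so a Taylor expansion gives $\mathsf L(b^+)=\mathsf L(\bar b)\mathsf L(b_\Theta)+o_P(1)$. These products have bounded moments of every order, so the remainder vanishes in $L^1$. The factor $\mathsf L(\bar b)$ does not involve $\Theta$. By (D.10) and the same moment bounds, the $\pi$-mixture of $\mathsf L(b^+)P_\Theta^{\otimes n}$ is within $o(1)$ of $\mathsf L(\bar b)\bar P_0$ in total variation.

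Let $\dot s$ be $A_T\epsilon$ truncated at $n^{1/4}$ and centered, and put $Q_h=\mathsf L(h'\dot s)\bar P_0$. By (D.9) and (F3),
$$\Big\|\int P_{\Theta,h}^{\otimes n}\,d\pi-Q_h\Big\|_{TV}\le C\eta+o(1). \tag{D.11}$$
The experiments $Q_h$ do not depend on $\eta$. Under $\bar P_0$ the pairs $(z_i,x_{iT})$ are i.i.d., and $\dot s$ is bounded in $L^q$. So along a subsequence with $J(T)\to J_\delta$, these experiments are locally asymptotically normal with information $J_\delta$. By (D.2) and (B.1), $J_\delta\to J_*$ as $\delta\to0$.

Fix a finite set $\mathcal H$. For each $n$ choose the pair $(\Theta,h)$, with $h\in\mathcal H$, at which the risk of $\tilde\alpha$ is largest. This gives a local sequence whose risk is at least the risk under each mixture in (D.11). Let $\eta\to0$, take the supremum over $\mathcal H$, and apply (F4) to obtain
$$\mathcal R(\tilde\alpha)\ge\mathrm E\mathcal L(\mathcal N(0,J_\delta^{-1})).$$
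Finally let $\delta\to0$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

### E.1. Proof of Theorem 4

Relabeling preserves Conditions GI and NT and the value $J_*$, so we may take $R_n=\mathrm{Id}$. Steps 1–3 are under $P_\Gamma$, with $K$ fixed and conditional on $u$.

**Step 1 (The selected set is a near-maximizer).** Fix a fold. Let $N$ be the number of observations outside it, and $\mathbb E_N$ their average. Then $u-n/N\ge c_K>0$ for large $n$. Let $H$ index the $m$ largest rows of $\Gamma$.

By a volume bound, the number of candidates supported in a given set of size $m$ is at most
$$M_n(CM_n)^{mM_n}=\exp\{o(n/M_n^2)\}. \tag{E.1}$$
Consider a candidate with support $S$. The function $\varphi^{\Xi_H}$ is a $\mu$-density depending only on $(z,x_{S\cap H})$, so $\mathrm E\log\varphi^{\Xi_H}\le I(S\cap H)$. Its logarithm is bounded by $\log M_n$. By Hoeffding's inequality and (E.1), uniformly over candidates,
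$$\mathbb E_N\log\varphi^{\Xi_H}\le I(S\cap H)+o_P(1). \tag{E.2}$$

Next we bound the gain from rows outside $H$. Fix $\eta>0$, and let $\bar\varphi$ be given by Lemma 5. The ratio $\varphi^\Xi/\varphi^{\Xi_H}$ is at most $M_n^2$, and it integrates to one over $x_{S\setminus H}$. Also
$$\sum_{j\in S\setminus H}\|\gamma_j\|^2\le rm_0/m\le r\ell^{-1/4}.$$
Since $\bar\varphi$ is Lipschitz, integrating $x_{S\setminus H}$ out of $\bar\varphi_\Gamma$ changes it by $O(\ell^{-1/8})$ in $L^1(\mu)$. Therefore, uniformly over candidates,
$$\int(\varphi^\Xi/\varphi^{\Xi_H})\,\bar\varphi_\Gamma\,d\mu\le1+O(M_n^2\ell^{-1/8})=1+o(1).$$

The number of candidates with $|S\setminus H|=j$ is at most $2^m\binom pje^{o(n)}\le e^{j\ell+o(n)}$, uniformly in $j\le m_0$. Consider the event that some candidate has
$$N\,\mathbb E_N\log(\varphi^\Xi/\varphi^{\Xi_H})>\ell|S\setminus H|+4\eta N .$$
By Markov's inequality and a union bound, it has probability at most $e^{-3\eta N}$ under $(\bar\varphi_\Gamma\mu)^{\otimes N}$ for large $n$. The density of $P_\Gamma^{\otimes N}$ relative to this law is at most $e^{2\eta N}$ with $P_\Gamma$-probability tending to one. So the event has $P_\Gamma$-probability $o(1)$.

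As $\eta$ is arbitrary, combining this with (E.2) gives, uniformly over candidates,
$$\mathbb E_N\log\varphi^\Xi-u\tau|S|\le I(S\cap H)-u\tau|S\cap H|-c_K\tau|S\setminus H|+o_P(1). \tag{E.3}$$

For the reverse inequality, let $S_u$ be a maximizer at $u$. Then $|S_u|\le I_{\max}/\tau\le m_0$ for large $n$. Round $(1-\sqrt r/M_n)\Gamma_{S_u}$ to the grid, and call the result $\Xi$. The pair $(\bar\varphi,\Xi)$ is eventually a candidate, and $\|\Xi-\Gamma_{S_u}\|\to0$. By the Lipschitz property, continuity of the matrix square root, and Lemma 5, its criterion is at least $\Phi_n(u)-\eta-o_P(1)$.

So the maximal criterion is at least $\Phi_n(u)-o_P(1)$. By (E.3), $\tau|\hat S\setminus H|\to_P0$ and $\hat S\cap H$ attains $\Phi_n(u)-o_P(1)$. Since $I$ is monotone, so does $\hat S$.

**Step 2 (Almost every $u$ has no tie).** The functions $\Phi_n$ are convex, uniformly bounded, and uniformly Lipschitz on $[1,2]$. Every subsequence thus has a further subsequence on which $\Phi_n\to\Phi$, and it suffices to work along it. If $S$ is a near-maximizer at $u$, then
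$$\Phi_n(u')\ge\Phi_n(u)-(u'-u)\tau|S|-o(1)\quad\text{for all }u'.$$
So every limit point of $-\tau|S|$ is a subgradient of $\Phi$ at $u$. There is no tie wherever $\Phi$ is differentiable, which excludes only countably many $u$.

For such $u$, Lemma 6 and Step 1 show that the $L^2$ distance between $A_{\hat S}$ and $A_{S_u}$ is $o_P(1)$. Moreover $I(S_u)-\tau|S_u|\ge\Phi_n(1)-3I_{\max}/K$. By (B.1) there are numbers $\zeta_K\to0$ with
$$\limsup_n\|J(S_u)-J_*\|\le\zeta_K. \tag{E.4}$$
Take $K$ large enough that $J(S_u)$ is eventually bounded away from singularity.

**Step 3 (Asymptotic linearity).** Let $S$ be any deterministic near-maximizer at $u$. We apply Theorem 1 within a fold, with $x_S$ in the role of $x$. Condition EM holds, and the optimal instrument $A_S$ is strong.

The dictionary covers $W=\Gamma_S'x$. Pass to a subsequence on which $\Gamma_S'\Gamma_S\to\Sigma$. Approximate $D(X)$ and $\sigma^2(X)$ in $L^2$ by bounded Lipschitz functions $\tilde D$ and $\tilde\sigma^2\ge c$. Then $A_S$ is approximated in $L^2$ by
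$$\mathrm E_\xi\tilde D\big(W+(\mathrm{Id}-\Sigma)^{1/2}\xi\big)\Big/\ \mathrm E_\xi\tilde\sigma^2\big(W+(\mathrm{Id}-\Sigma)^{1/2}\xi\big),$$
a bounded continuous function of $W$. So $A_S$ is available, and Theorem 1(3) applies.

This holds for every deterministic near-maximizer, and $\hat S$ is independent of the fold. Hence it holds for $\hat S$. By Step 2 and Chebyshev's inequality we may replace $A_{\hat S}$ by $A_{S_u}$. Averaging over folds gives
$$\sqrt n(\hat\alpha_K-\alpha_0)=J(S_u)^{-1}\sqrt n\,\mathbb E_n[A_{S_u}(y-d'\alpha_0)]+o_P(1),\qquad \hat V_K=J(S_u)^{-1}+o_P(1). \tag{E.5}$$

**Step 4 (Local sequences).** By contiguity, (E.5) and $\mathbb E_n[A_{S_u}d']=J(S_u)+o_P(1)$ hold along any local sequence. So the expansion in (E.5) holds with $\alpha_n$ in place of $\alpha_0$ on both sides, and its summands are then centered.

Contiguity of the product laws implies $\|P_n-P_\Gamma\|_{TV}\to0$. The law of $x$ is unchanged and Condition EM holds, so $\|A_{S_u}\|^2(y-d'\alpha_n)^2$ is uniformly integrable. The summands therefore have variance $J(S_u)+o(1)$ and satisfy Lindeberg's condition. This proves asymptotic normality given $u$, and hence unconditionally. With (E.4) it gives $\limsup_K\mathcal R(\hat\alpha_K)\le\mathcal R_*$. Theorem 3 completes part 1.

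For part 2, the same contiguity and integrability arguments show that $A_{S^*}$ remains available along a local sequence, with $V(A_{S^*})\to J_*^{-1}$. By (C.3) and (C.5), the estimator is conditionally asymptotically normal with variance $V^\circ\preceq J_*^{-1}+o_P(1)$. Anderson's inequality gives $\mathcal R\le\mathcal R_*$, and Theorem 3 gives equality. ∎

### E.2. Proof of Corollary 1

Let $S_\beta,S_\gamma$ be the two supports. Let $\phi(j)$ be the information in $S_\beta$ together with any $j$ elements of $S_\gamma$. By (B.2), $\phi$ is convex, and $\phi(t)-\phi(0)=\iota$. If $S$ has $j$ elements in $S_\gamma$ and $j'$ outside both supports, then
$$I(S)-\tau|S|\le\phi(0)+(j/t)(\iota-t\tau)-\tau j'.$$
Since $\tau|S_\beta|\to0$, equality holds up to $o(1)$ for $S_\beta$ and for $S_\beta\cup S_\gamma$.

If $\limsup t\tau<\iota$, every near-maximizer has $j/t\to1$ and $\tau j'\to0$, and $S_\beta\cup S_\gamma$ is a near-maximizer. If $\liminf t\tau>\iota$, every near-maximizer has $\tau(j+j')\to0$, and $S_\beta$ is a near-maximizer. In both cases there is no tie. Finally,
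$$J(S_\beta\cup S_\gamma)^{-1}=\Lambda^*,\qquad J(S_\beta)^{-1}=\Lambda^D,$$
so Lemma 6 gives the result. ∎
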